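# Random-Plane Iterations with Limited Memory: The Exact Number of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-plane iteration estimates $\|A\|$ without the adjoint. It draws a random direction, performs a Rayleigh–Ritz step, and keeps one vector. We ask how many directions could be saved by a better update rule or by keeping more vectors. For a fixed Rayleigh quotient level $\theta$ in high dimension $d$, the best method that keeps $o(d)$ vectors needs
$$(1+o(1))\max_s\log\det\bigl(I+s(\theta I-A^*A)\bigr)=(2+o(1))\log(1/p)$$
directions, where $p$ is the probability that a single random vector reaches the level. The lower bound holds even for methods that know $A$, and one such method attains it with a single vector. The Rayleigh–Ritz rule attains it when $A$ has two distinct singular values. It misses it when the limiting spectrum has three or more points, as does every one-vector ascent method. For matrices of stable rank $o(d)$, another adjoint-free method attains it.

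**AMS Classification:** 65F35, 15A60, 68W20, 60B20

**Keywords:** Operator norm, stochastic Rayleigh–Ritz, limited memory, lower bound, Riccati flow

## 1 Introduction

For a real matrix $A$ with $d$ columns, $\|A\|^2$ is the largest value of the Rayleigh quotient
$$\rho(v)=\|Av\|^2/\|v\|^2 .$$
When only forward products are available, the gradient of $\rho$ cannot be evaluated directly. Bresch, Lorenz, Schneppe and Winkler [1] therefore proposed to maximize $\rho$ repeatedly on the plane spanned by the current iterate and a random direction. Multi-sample variants and generalized quotients were studied in [2, 4].

Bresch and Melnyk [3] proved that this iteration converges linearly in expectation under a spectral gap. Their local contraction factor is $1-O(1/d)$, and they ask whether another adjoint-free algorithm can avoid the dependence on $d$. They also observe numerically that the lower eigenvalues affect the speed.

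The iteration makes two choices. It takes the currently best vector in each plane, and it forgets everything else. One could instead over-relax, add momentum, average several directions, or retain a block of Ritz vectors. This leads to the question studied here:

> How many random directions does the best limited-memory method need to reach a given Rayleigh quotient, and when is the Rayleigh–Ritz rule that method?

The closest lower bound we know is due to Jägersküpper [5]. Search along isotropic random lines needs $\Omega(d)$ steps to halve the distance to a fixed point, whichever point is chosen on each line. Such an argument uses only the leading eigenvector. It gives nothing for levels below the second eigenvalue and does not see the rest of the spectrum.

Memory–sample bounds for noiseless regression [8, 9] also concern a single target point. They cover arbitrary algorithms with few bits of memory, and [9] proves a bound of order $d\log(1/\varepsilon)$ without a sharp constant. The query bounds of [10] for transpose-free algorithms, and of [11] for finding a negative direction of a quadratic form, allow chosen queries and unlimited memory.

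Closest in spirit is the work of Fiedler, Jackson, Lacker and Niles-Weed [6] on online vector balancing. There, one running sum of Gaussian vectors is steered by signs. The limiting value is a stochastic control problem, which they bound using relative entropy and the Föllmer drift [7], and solve explicitly for the Euclidean norm. Our optimal rule is modeled on the same drift. In our problem the weights are real, the target is an arbitrary quadratic cone, and a method may keep a subspace of growing dimension. The last feature lets it postpone the choice of weights until it has seen later directions.

Sec. 1.1 defines the model and Sec. 1.2 states the main result. Sec. 2 proves it, evaluates the formula, and treats generalized quotients. Sec. 3 compares the optimum with the Rayleigh–Ritz rule and with a second adjoint-free method.

### 1.1 Preliminaries

**Methods.** Let $(\mathcal F_k)$ be a filtration. For $k\ge1$, let $y^k\sim\mathcal N(0,I_d)$ be $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. A *$b$-vector method* is an adapted sequence of subspaces with
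$$V_0=\{0\},\qquad V_k\subseteq V_{k-1}+\mathbb Ry^k,\qquad \dim V_k\le b .$$
The choice of $V_k$ may depend on $A$, on $A^*$, on the entire past, and on additional randomness.

The random-plane iteration with uniform start is a one-vector method. It sets $V_1=\mathbb Ry^1$ and lets $V_k$ be spanned by a maximizer of $\rho$ on $V_{k-1}+\mathbb Ry^k$. Projecting $y^k$ onto the tangent space, as in [1, 3], does not change this plane. The multi-sample method of [2] for the ordinary quotient is a two-vector method. Momentum and block Rayleigh–Ritz schemes built from random directions are covered as well.

**Targets.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M=A^*A$, with mean $\bar\lambda$. Write $R[x]=\langle x,Rx\rangle$ for symmetric $R$. For a level $\theta\in(\bar\lambda,\lambda_1)$, the condition $\rho(x)\ge\theta$ reads $Q[x]\le0$, where
$$Q=\theta I-M .$$
More generally, call a symmetric matrix $Q$ *admissible* if $\operatorname{tr}Q>0$ and its smallest eigenvalue $-\varepsilon$ is negative. In the case above, $\varepsilon=\lambda_1-\theta$. We define
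$$T=T(Q)=\inf\{k: Q[x]\le0\text{ for some }x\in V_k\setminus\{0\}\},$$
$$K=K(Q)=\max_{0\le s<1/\varepsilon}\log\det(I+sQ),\qquad \Lambda=\log\bigl(e+\|Q\|/\varepsilon\bigr).$$

**Gaussian estimates.** We use three standard facts. Here $y\sim\mathcal N(0,I_d)$, $R$ is symmetric, and $u>0$.

* (G1) An $n\times b$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$ [12, Thm. II.13].
* (G2) With probability at least $1-2e^{-u}$, we have $|R[y]-\operatorname{tr}R|\le2\sqrt u\|R\|_F+2u\|R\|$, cf. [13, Ex. 2.12].
* (G3) If $\operatorname{tr}R=0$, then $\mathbb P(R[y]\le0)\ge1/60$.

For (G3), let $R\neq0$. The variable $W=R[y]$ is centered and satisfies $\mathbb EW^4\le15(\mathbb EW^2)^2$. The Cauchy–Schwarz and Hölder inequalities give $\mathbb P(W\le0)\ge(\mathbb E|W|)^2/(4\mathbb EW^2)\ge1/60$.

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences.

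### 1.2 Main Contributions

The following theorem needs no spectral gap and no limiting spectrum.

**Theorem 1.1 (Main Theorem).** *Let $Q$ be admissible, let $0<\eta\le c$, and suppose that*
$$1\le b\le\eta^4K/\Lambda .$$

1. *Every $b$-vector method satisfies*
$$\mathbb P\bigl(T\le(1-C\eta)K\bigr)\le 6\Lambda\eta^{-2}\exp\Bigl(-\frac{\eta^4K}{2\Lambda}\Bigr).$$
2. *An explicit one-vector method satisfies*
$$\mathbb P\bigl(T>(1+C\eta)K\bigr)\le2e^{-\eta^2K}.$$
3. *The probability $p=\mathbb P(Q[y^1]\le0)$ satisfies $K\le2\log(1/p)\le(1+C\eta)K$.*

Suppose, for instance, that $\theta-\bar\lambda$ and $\lambda_1-\theta$ are both at least a fixed multiple of $\lambda_1-\lambda_d$. Then $K\asymp d$ and $\Lambda=O(1)$. For every $b=o(d)$, the optimal number of directions is thus $(1+o(1))K$, and additional vectors save nothing to leading order. The range $b=o(d)$ is sharp by Ex. 2.6. The theorem also covers small $\varepsilon$, where $K$ can be much larger than $d$.

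The method in part 2 uses resolvents of $A^*A$. Sec. 3 turns to methods that use only forward products and shows the following.

* With two distinct singular values, the random-plane iteration attains $K$ (Thm. 3.1).
* With three or more points in the limiting spectrum, it loses at least a constant factor. So does every one-vector method that never decreases $\rho$ (Thm. 3.2).
* With stable rank $o(d)$, a two-stage adjoint-free method attains $K$ (Prop. 3.3).

Both bounds on $T$ come from one family of quadratic forms, $Q_s=Q(I+sQ)^{-1}$. The cones $\{Q_s[x]\le0\}$ shrink to the target as $s$ decreases to zero. We show that one direction pays, on average, for one unit of $\log\det(I+sQ)$ along this family.

## 2 The Optimal Number of Directions

Throughout this section $Q$ is admissible, and $\eta$ and $b$ are as in Thm. 1.1. In particular, $1\le\Lambda\le\eta^4K$.

### 2.1 The Riccati Flow

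On the open interval of all real $s$ with $I+sQ\succ0$, put
$$Q_s=Q(I+sQ)^{-1},\quad F(s)=\log\det(I+sQ),\quad t(s)=\operatorname{tr}Q_s,\quad f(s)=\|Q_s\|_F .$$
Then $\frac{d}{ds}Q_s=-Q_s^2$, which is the Riccati equation of linear-quadratic control. Hence $Q_s$ decreases in the semidefinite order, $F'=t$, and $t'=-f^2$. The function $F$ is strictly concave with $F(0)=0<F'(0)$. It attains its maximum $K$ at the unique $s_*\in(0,1/\varepsilon)$ with $t(s_*)=0$.

**Lemma 2.1.** *Let $R=Q_s$ and $0\le h<1/\|R\|$. Then $Q_{s\pm h}$ are defined, and*
$$Q_{s+h}\preceq R-\frac{h}{1+h\|R\|}R^2,\tag{1}$$
$$R+\frac{h}{1+h\|R\|}R^2\preceq Q_{s-h}\preceq R+\frac{h}{1-h\|R\|}R^2.\tag{2}$$
*Moreover, $\|Q_{s\pm h}\|\ge\|R\|/2$ and $f(s\pm h)\ge f(s)/2$.*

*Proof.* We have $I+(s\pm h)Q=(I+sQ)(I\pm hR)$. Therefore
$$Q_{s\pm h}=R(I\pm hR)^{-1}=R\mp hR^2(I\pm hR)^{-1},$$
and all claims follow eigenvalue by eigenvalue. ∎

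The next lemma controls the accumulated errors in both bounds.

**Lemma 2.2.** *We have*
$$\int_0^{s_*}f(s)\,ds\le7\sqrt{K\Lambda},\qquad\int_0^{(1-\eta)s_*}\|Q_s\|\,ds\le\Lambda+\log(1/\eta).$$

*Proof.* Integration by parts gives $K=\int_0^{s_*}sf(s)^2\,ds$. Let $a=\min\{s_*,1/(2\|Q\|)\}$. On $[0,a]$ we have $\frac23f(0)\le f\le2f(0)$. Thus $K\ge\frac29a^2f(0)^2$, and $\int_0^af\le2af(0)\le5\sqrt K$. On the remaining interval, Cauchy–Schwarz gives
$$\int_a^{s_*}f\le\sqrt{K\log(s_*/a)}\le\sqrt{2K\Lambda}.$$
For the second claim, integrate
$$\|Q_s\|\le\frac{\|Q\|}{1+s\|Q\|}+\frac{\varepsilon}{1-s\varepsilon}$$
over $[0,(1-\eta)/\varepsilon]$. ∎

### 2.2 The Lower Bound

We divide the directions into blocks that are long compared with $b$ and short compared with $K$. Put
$$n=\lceil\eta^2K/\Lambda\rceil,\qquad N=(1+2\eta)^2n,\qquad m(s)=25\bigl(\sqrt n\,f(s)+n\|Q_s\|\bigr).$$
Then $b\le\eta^2n$, $n\le2\eta^2K/\Lambda$, and $N\le9n$. Call $s$ *regular* if $t(s)\ge2m(s)$. For regular $s$, define
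$$h(s)=\frac{N}{t(s)-m(s)},$$
and note that $h(s)\|Q_s\|\le9/25$.

**Lemma 2.3.** *Let $s$ be regular. Let $V$ be a subspace of dimension at most $b$ on which $Q_{s+h(s)}$ is positive definite, and let $Y$ be a $d\times n$ standard Gaussian matrix. With probability at least $1-3e^{-\eta^2n/2}$, the form $Q_s$ is positive definite on $V+\operatorname{ran}Y$.*

*Proof.* Write $R=Q_s$ and $h=h(s)$. The space $RV$ has dimension at most $\eta^2n$. By (G1) with $u=\eta\sqrt n$,
$$\|Y^*Rx\|\le\sqrt N\,\|Rx\|\qquad\text{for all }x\in V,$$
except with probability $e^{-\eta^2n/2}$.

Next apply (G2) with $u=4n$ to $Yz$, for each $z$ in a $\frac14$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. Except with probability $2e^{-n}$, this gives
$$\|Y^*RY-t(s)I_n\|\le16\bigl(\sqrt n\,f(s)+n\|R\|\bigr).$$
Consequently $Y^*RY\succeq DI_n$, where $D=t(s)-m(s)+N\|R\|>0$.

On both events, all $x\in V$ and $z\in\mathbb R^n$ satisfy
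$$R[x+Yz]\ge R[x]-2\sqrt N\|Rx\|\|z\|+D\|z\|^2\ge R[x]-\frac ND\|Rx\|^2 .$$
Since $N/D=h/(1+h\|R\|)$, the right side is at least $Q_{s+h}[x]$ by (1). This is positive if $x\ne0$. If $x=0$ and $z\neq0$, the middle expression is positive. ∎

*Proof of Thm. 1.1, part 1.* Let $\bar s=(1-\eta)s_*$. Concavity of $F$ and Lem. 2.2 give
$$\int_0^{\bar s}t=F(\bar s)\ge(1-\eta)K,\qquad\int_0^{\bar s}m\le C\eta K.\tag{3}$$

Let $s_1$ be the smallest regular point of $[0,\bar s]$, and let $s_{i+1}$ be the smallest regular point of $[s_i+h(s_i),\bar s]$, as long as such points exist. Since $h(s_i)\ge N/t(0)$, this produces finitely many intervals $I_i=[s_i,s_i+h(s_i)]$, $i=1,\dots,\ell$.

At points of $[0,\bar s]$ outside these intervals we have $t<2m$. For $i<\ell$, the interval $I_i$ lies in $[0,\bar s]$, and Lem. 2.1 yields
$$\int_{I_i}t\le h(s_i)t(s_i)=N+h(s_i)m(s_i)\le N+2\int_{I_i}m .$$
The last interval contributes at most $h(s_\ell)t(s_\ell)\le2N$. Together with (3), we obtain $(1-\eta)K\le(\ell+1)N+C\eta K$, and hence
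$$\ell n\ge(1-C\eta)K .$$
Dropping surplus intervals preserves this inequality and lets us assume $\ell\le\lceil K/n\rceil\le2\Lambda\eta^{-2}$.

Now apply Lem. 2.3 to the first $\ell$ blocks of $n$ directions, conditionally on the past, using the points $s_\ell,s_{\ell-1},\dots,s_1$ in this order. Its hypothesis is vacuous for $V_0=\{0\}$. After a successful application at $s_{i+1}$, it holds at $s_i$ because $Q_{s_i+h(s_i)}\succeq Q_{s_{i+1}}$.

Every subspace $V_k$ within a block is contained in the corresponding $V+\operatorname{ran}Y$, and $Q\succeq Q_{s_i}$. Thus $T>\ell n$, except with probability $3\ell e^{-\eta^2n/2}$. ∎

### 2.3 An Optimal One-Vector Method

The method maintains a nonzero vector $x$ and a number $s$ with $Q_s[x]\le0$.

**Initialization.** Discard directions until one satisfies $Q_{s_*}[y]\le0$. Set $(x,s)=(y,s_*)$.

**Step.** Stop if $Q[x]\le0$. Otherwise $s>0$, and $R=Q_s$ satisfies $Rx\ne0$. Given the next direction $y$, compute
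$$g=\frac{\langle Rx,y\rangle}{\|Rx\|},\qquad w=\max\{R[y],f(s)\},\qquad D=\frac{(w+|g|\|Ry\|)^2}{w}+g^2\|R\|,$$
and update
$$x^+=x-\frac{\langle Rx,y\rangle}{w}\,y,\qquad s^+=s-\frac{g^2}{D}.$$

Admissibility forces $d\ge2$, so $x^+\ne0$ almost surely. We measure the remaining work by
$$H(s)=\int_0^s\bigl(t(u)+2f(u)/\eta\bigr)\,du .$$

**Lemma 2.4.** *Each step satisfies $Q_{s^+}[x^+]\le0$. There is a variable $X$ with $0\le X\le g^2$ and conditional mean at least $1-C\eta$ such that $H(s)-H(s^+)\ge X$ whenever $s^+>0$.*

*Proof.* Since $R[x]\le0$ and $R[y]\le w$,
$$R[x^+]\le-\frac{g^2\|Rx\|^2}{w},\qquad\|Rx^+\|\le\frac{w+|g|\|Ry\|}{w}\|Rx\| .$$
The number $h=g^2/D$ satisfies $h\|R\|<1$ and
$$\frac{h}{1-h\|R\|}=\frac{g^2w}{(w+|g|\|Ry\|)^2}.$$
The upper bound in (2) now gives $Q_{s-h}[x^+]\le0$.

Write $t=t(s)\ge0$ and $f=f(s)$. Expanding $D$ and using $w\ge f\ge\|R\|$, we find $D\le t+Zf$, where
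$$Z=1+\frac{|R[y]-t|}{f}+\frac{2|g|\|Ry\|}{f}+\frac{g^2\|Ry\|^2}{f^2}+g^2 .$$
Conditionally on the past, $g$ is standard normal. By (G2), each fixed moment of $|R[y]-t|/f$ and of $\|Ry\|/f$ is bounded by an absolute constant. Hence $\mathbb E[g^2Z]\le C$, and $X=g^2\mathbf 1_{\{Z\le1/\eta\}}$ has conditional mean at least $1-C\eta$.

On $[s^+,s]$ we have $t(u)\ge t$ and, by Lem. 2.1, $f(u)\ge f/2$. Therefore
$$H(s)-H(s^+)\ge g^2\,\frac{t+f/\eta}{t+Zf}\ge X .\qquad∎$$

*Proof of Thm. 1.1, part 2.* Since $t(s_*)=0$, (G3) shows that initialization takes more than $\eta K$ directions with probability at most $(59/60)^{\lfloor\eta K\rfloor}\le e^{-\eta^2K}$. By Lem. 2.2,
$$H(s_*)\le K+14\sqrt{K\Lambda}/\eta\le(1+14\eta)K .$$
If the method has not stopped after $k$ further steps, then $X_1+\dots+X_k\le H(s_*)$. Each step satisfies
$$\mathbb E[e^{-\eta X}\mid\text{past}]\le1-\eta(1-C\eta)+\tfrac32\eta^2\le e^{-\eta(1-C'\eta)} .$$
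By Markov's inequality, the probability of not having stopped is at most
$$\exp\bigl(\eta(1+14\eta)K-\eta(1-C'\eta)k\bigr).$$
This is at most $e^{-\eta^2K}$ for $k\ge(1+C''\eta)K$. ∎

### 2.4 Interpretation through Relative Entropy

Conditioning a Gaussian vector on the target costs relative entropy $\log(1/p)$. Part 3 therefore says that an optimal method gains half a unit of relative entropy per direction. The update in Sec. 2.3 moves, on average, approximately along $-Q_sx$. This is the direction of the Föllmer drift [7] toward $\mathcal N(0,(I+s_*Q)^{-1})$. The analogy is not used in the proofs.

*Proof of Thm. 1.1, part 3.* Changing measure to this Gaussian law gives
$$p=e^{-K/2}\,\mathbb E\bigl[e^{W/2}\mathbf 1_{\{W\le0\}}\bigr],\qquad W=\sum_iw_ig_i^2,$$
where the $w_i<1$ are the eigenvalues of $s_*Q_{s_*}$ and the $g_i$ are independent standard normal variables. Thus $p\le e^{-K/2}$. For the other inequality it suffices to show
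$$\mathbb P(-C\eta K\le W\le0)\ge e^{-C\eta K}.\tag{4}$$

Since $\sum_iw_i=0$,
$$K=\sum_i\bigl(-w_i-\log(1-w_i)\bigr)\ge c\sum_i\min\{w_i^2,|w_i|\}.$$
Let $J=\{i:w_i<-\eta^2K\}$. Then $\sum_{i\in J}|w_i|\le CK$ and $|J|\le C\eta^{-2}$. The variable $W'=\sum_{i\notin J}w_ig_i^2$ has mean in $[0,CK]$ and standard deviation at most $C\eta K$. If $J$ is empty, (4) follows from (G3) and Chebyshev's inequality.

Otherwise fix $j\in J$ and impose three conditions:

* $-C\eta K\le W'\le CK$. This has probability at least $1/2$.
* $g_i^2\le\eta$ for all $i\in J\setminus\{j\}$. This has probability at least $(c\eta)^{|J|/2}$.
* $0\le|w_j|g_j^2-\max\{W',0\}\le\eta K$. Given the first condition, this confines $g_j^2$ to a subinterval of $[0,C\eta^{-2}]$ of length at least $c\eta$. Its conditional probability is at least $c\eta^2e^{-C\eta^{-2}}$.

Together they imply the event in (4), with a larger constant $C$. Their joint probability is at least $e^{-C\eta^{-3}}\ge e^{-C\eta K}$. ∎

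### 2.5 Explicit Values and Generalized Quotients

We first evaluate $K$ for the levels above $\lambda_2$ that define the entrance time in [3].

**Proposition 2.5.** *Let $Q=\theta I-M$ be admissible with $\theta\ge\lambda_2$. Then*
$$0\le\sum_{i=2}^d\log\frac{\lambda_1-\lambda_i}{\lambda_1-\theta}-K\le1+\log d .$$

*Proof.* The factor of $\det(I+sQ)$ belonging to $\lambda_1$ is at most one. For $s<1/\varepsilon$, each other factor is at most $(\lambda_1-\lambda_i)/\varepsilon$. At $s=(1-1/d)/\varepsilon$, the first factor equals $1/d$, and the others are at least $(1-1/d)(\lambda_1-\lambda_i)/\varepsilon$. ∎

The optimal entrance time is thus governed by the geometric mean of all gaps $\lambda_1-\lambda_i$. The spectral gap is just one of its $d-1$ factors.

**Example 2.6.** Let $M$ be an orthogonal projection of rank $ud$, and let $u<\theta<1$. Then $s_*=(\theta-u)/(\theta(1-\theta))$ and
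$$K=d\operatorname{kl}(u,\theta),\qquad\operatorname{kl}(u,\theta)=u\log\frac u\theta+(1-u)\log\frac{1-u}{1-\theta}.\tag{5}$$
For comparison, keep all of the first $\beta d$ directions, where $\beta<1-u$. As $d\to\infty$, the Ritz values follow Wachter's law [15], whose upper edge is $(\sqrt{u(1-\beta)}+\sqrt{\beta(1-u)})^2$. Hence
$$\Bigl(\bigl(\sqrt{\theta(1-u)}-\sqrt{u(1-\theta)}\bigr)^2+o(1)\Bigr)d$$
directions suffice. The ratio of this number to (5) tends to $1/2$ as $\theta\downarrow u$. So for every fixed $\beta>0$, a method with $\beta d$ vectors beats $K$ at some fixed level, and the range $b=o(d)$ cannot be enlarged.

Thm. 1.1 also applies to the generalized quotient $\|Av\|^2/\|Bv\|^2$, with $B$ injective, under the full-sphere sampling of [4]. One takes $Q=\theta B^*B-A^*A$, which is admissible when $\theta$ lies strictly between $\|A\|_F^2/\|B\|_F^2$ and the maximal quotient. For Gaussian directions with a fixed covariance $\Sigma\succ0$, replace $Q$ by $\Sigma^{1/2}Q\Sigma^{1/2}$.

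## 3 Comparison with Adjoint-Free Methods

From now on $Q=\theta I-M$.

### 3.1 Two Singular Values

**Theorem 3.1.** *Suppose that $M$ has exactly two distinct eigenvalues. For every $k$ and $\theta$, the random-plane iteration maximizes $\mathbb P(T\le k)$ among all one-vector methods. In particular, it satisfies part 2 of Thm. 1.1.*

*Proof.* After an affine change of $\rho$, the matrix $M$ is an orthogonal projection. Any unit vector $v$ lies in a plane $E$ spanned by a unit vector in the range of $M$ and a unit vector in its kernel. Let $w\in E$ be a unit vector orthogonal to $v$, and decompose a fresh direction as $y=g_0v+gw+z$ with $z\perp E$.

Fix $\vartheta\in(\rho(v),1)$ and put $P=\vartheta I-M$. The determinant of this form in the basis $v,\ gw+z$ is
$$(\vartheta-\rho(v))P[z]-g^2\vartheta(1-\vartheta).$$
Since $P[v]>0$, the top Ritz value on $\operatorname{span}\{v,y\}$ is at least $\vartheta$ exactly when this determinant is nonpositive. The law of $(g,P[z])$ does not depend on $v$. The event always holds if $P[z]\le0$, and otherwise it grows with $\rho(v)$. Its probability is therefore a nondecreasing function $\Psi_\vartheta(\rho(v))$, which we extend by $1$ for $\rho(v)\ge\vartheta$.

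Let $\rho_k$ be the Rayleigh quotient of any one-vector method, with $\rho_k=0$ if $V_k=\{0\}$. Let $\hat\rho_k$ be that of the random-plane iteration. Clearly $\rho_1\le\hat\rho_1$. If $\hat\rho_k$ stochastically dominates $\rho_k$, then
$$\mathbb P(\rho_{k+1}\ge\vartheta)\le\mathbb E\Psi_\vartheta(\rho_k)\le\mathbb E\Psi_\vartheta(\hat\rho_k)=\mathbb P(\hat\rho_{k+1}\ge\vartheta).$$
So domination holds for all $k$. Applying this to a method frozen at time $T$ proves the claim. ∎

This covers the matrix in [3, Ex. 2.4]. The dependence on $d$ found there cannot be improved, even in its leading constant, by any method with $o(d)$ vectors.

### 3.2 Richer Spectra

An *ascent method* is a one-vector method with $V_k=\mathbb Rx_k$, $\|x_k\|=1$, and $\rho(x_{k+1})\ge\rho(x_k)$ for all $k\ge1$.

**Theorem 3.2.** *Let $d\to\infty$ with $\|A\|\le1$. Suppose that the empirical eigenvalue distribution of $M$ converges to a law $\nu$ with at least three support points. Fix $\theta$ strictly between the mean of $\nu$ and the maximum of its support. Then there is $\kappa=\kappa(\nu,\theta)>0$ such that every ascent method satisfies*
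$$\mathbb P\bigl(T\le(1+\kappa)K\bigr)\to0 .$$

An optimal one-vector method must therefore sometimes decrease the Rayleigh quotient. The reason is that, for a fixed fraction of directions, ascent and progress along the Riccati flow require steps of opposite signs.

*Proof.* Constants may now depend on $\nu$ and $\theta$. We consider only times $k\le2K$ and discard events of probability $o(1)$.

Let $a=(\theta-\int\lambda\,d\nu)/8$. For $0\le s\le2a$ we have $\|Q_s\|\le2$ and $Q_s\succeq Q-2sI$. For large $d$, it follows that $t(s)\ge3ad$ on $[0,2a]$ and that
$$Q_a[x]\le0\quad\Longrightarrow\quad\rho(x)\ge\bar\lambda+5a.\tag{6}$$
Both $K$ and $K(Q_a)=K-F(a)$ are of order $d$, and the corresponding values of $\Lambda$ are bounded. Part 1 of Thm. 1.1 with $\eta=d^{-1/8}$ gives
$$T(Q_a)\ge K-F(a)-o(d).\tag{7}$$

*Step 1: the iterates keep mass on three parts of the spectrum.* Choose disjoint closed intervals $J_1,J_2,J_3$ whose interiors have positive $\nu$-measure, and let $P_i$ be the associated spectral projections of $M$. By (5),
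$$K(P_i-\mu I)=d\operatorname{kl}(\operatorname{rank}P_i/d,\ \mu),$$
which exceeds $3K$ for a sufficiently small constant $\mu>0$. By Thm. 1.1 we may thus assume that $\|P_ix_k\|^2>\mu$ for all $i$ and $k$. Call such unit vectors *spread*.

For $s\in[a/2,a]$, the function $\varphi(\lambda)=(\theta-\lambda)/(1+s(\theta-\lambda))$ satisfies $\varphi''\le-c$ on $[0,1]$. Consider second divided differences with one node in each $J_i\cap[0,1]$. They show that every affine function differs from $\varphi$ by at least $c$ throughout one of these three sets. Hence, for spread $x$,
$$\operatorname{dist}\bigl(Q_sx,\operatorname{span}\{x,Mx\}\bigr)\ge c.\tag{8}$$
A spread vector is not an eigenvector. So its residual $r(x)=Mx-\rho(x)x$ is nonzero, and $s\mapsto Q_s[x]$ is strictly decreasing.

*Step 2: progress in one step.* Let $\sigma_k$ be the smallest $s\in[0,a]$ with $Q_s[x_k]\le0$, or $a$ if there is none. For $2\le k\le T$, write
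$$x=x_{k-1},\quad s=\sigma_{k-1}>0,\quad R=Q_s,\quad y=y^k,\quad g_k=\langle Rx,y\rangle/\|Rx\| .$$
Then $R[x]\ge0$, and $g_k$ is conditionally standard normal. By (G2) and a union bound, we may assume in all steps that
$$|g_k|\le\log d,\qquad\|y\|^2\le2d,\qquad|R[y]-t(s)|\le d^{2/3},$$
and that $\rho(y^k)\le\bar\lambda+a$ for all $k\ge1$. By (6), $\sigma_k=a$ whenever $x_k$ is parallel to $y^k$. In particular, $\sigma_1=a$.

Otherwise $x_k$ is parallel to $x'=x+\tau y$ for some real $\tau$. If $\tau g_k\ge0$, then $R[x']\ge0$, so $\sigma_k\ge s$. For arbitrary $\tau$, the bound $\|Rx\|\le\|Rx'\|+|\tau|\|Ry\|$ gives
$$R[x']\ge-2|\tau g_k|\|Rx'\|+\tau^2\bigl(R[y]-2|g_k|\|Ry\|\bigr)\ge-(1+o(1))\frac{g_k^2}{t(s)}\|Rx'\|^2 .$$
The lower bound in (2) then yields $\sigma_k\ge s-(1+o(1))g_k^2/t(s)$. Since $|t'|\le4d$ on $[0,a]$, we conclude that
$$F(\sigma_{k-1})-F(\sigma_k)\le(1+o(1))\,g_k^2\,\mathbf 1_{\{\tau g_k<0\}}.\tag{9}$$

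*Step 3: ascent wastes directions.* Suppose that $s\in[a/2,a)$. Then $\rho(x)>\rho(y)$ by (6). The ascent condition reads
$$0\le2\tau\langle r(x),y\rangle+\tau^2\|y\|^2(\rho(y)-\rho(x)),$$
and forces $\tau\langle r(x),y\rangle\ge0$. The indicator in (9) therefore vanishes on
$$B_k=\{\sigma_{k-1}\in[a/2,a),\ \langle r(x),y\rangle>0,\ g_k>1\}.$$
In all cases, the left side of (9) is thus at most $(1+o(1))(g_k^2-\mathbf 1_{B_k})$.

If $x$ is spread and $s\in[a/2,a)$, then (8) bounds the correlation of $g_k$ and $\langle r(x),y\rangle$ away from $-1$. Hence $\mathbb P(B_k\mid\mathcal F_{k-1})\ge c_1>0$ at such times.

By Doob's maximal inequality, the partial sums of $g_k^2-1$ and of $\mathbf 1_{B_k}-\mathbb P(B_k\mid\mathcal F_{k-1})$ are uniformly $o(d)$. Summing over steps gives, for all $1\le j\le l\le\min\{T,2K\}$,
$$l-j\ge F(\sigma_j)-F(\sigma_l)+c_1\#\{k\in[j,l):\sigma_k\in[a/2,a)\}-o(d).\tag{10}$$

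*Step 4: conclusion.* Suppose that $T\le2K$, so that $\sigma_T=0$. Let $j$ be the last time before $T$ with $\sigma_j=a$, and let $l$ be the first later time with $\sigma_l<a/2$. By (10),
$$l-j\ge F(a)-F(a/2)-o(d)\ge c_2d .$$
All times strictly between $j$ and $l$ have $\sigma_k\in[a/2,a)$. Applying (10) between $j$ and $T$ therefore gives
$$T-j\ge F(a)+c_1c_2d-o(d).$$
Finally, $j+1\ge T(Q_a)$. Adding (7), we obtain $T\ge K+c_1c_2d-o(d)$. ∎

### 3.3 Small Stable Rank

For matrices whose singular values decay, the optimum can be reached with forward products alone and without a gap.

**Proposition 3.3.** *Let $d\to\infty$ with $\operatorname{sr}(A)=\|A\|_F^2/\|A\|^2=o(d)$, and let $\theta=(1-\alpha)\lambda_1$ for fixed $\alpha\in(0,1)$. Then*
$$K=(1+o(1))\,d\log(1/\alpha).$$
*There is a method that stores $o(d)$ vectors, accesses $A$ only through the products $Ay^k$, and satisfies $T\le(1+o(1))K$ with probability tending to one.*

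*Proof.* Since $Q\preceq\theta I$, we have $K\le d\log(1+\theta/\varepsilon)=d\log(1/\alpha)$. For $s=(1-\xi)/\varepsilon$ with $0<\xi<1$, concavity of $\lambda\mapsto\log(1+s(\theta-\lambda))$ on $[0,\lambda_1]$ gives
$$F(s)\ge(d-\operatorname{sr}(A))\log(1+s\theta)+\operatorname{sr}(A)\log\xi .$$
Letting $\xi\to0$ slowly proves the formula.

Choose $n$ with $\operatorname{sr}(A)\ll n\ll d$. Store $Ay^1,\dots,Ay^n$, and compute a leading unit eigenvector $w$ of
$$S=\frac1n\sum_{k\le n}(Ay^k)(Ay^k)^* .$$
The Gaussian covariance bound of Koltchinskii and Lounici [14] states that $\mathbb E\|S-AA^*\|\le C\lambda_1\sqrt{\operatorname{sr}(A)/n}$ for $n\ge\operatorname{sr}(A)$. With probability tending to one, therefore,
$$\|A^*w\|^2\ge\lambda_1-2\|S-AA^*\|=(1-o(1))\lambda_1 .$$

Now run the random-plane iteration for the one-row matrix $w^*A$ on the remaining directions. It needs only the numbers $\langle w,Ay^k\rangle$. For unit $v$ we have $\|Av\|^2\ge\langle A^*w,v\rangle^2$. It thus suffices to reach the level $1-\alpha+o(1)$ for the rank-one projection onto $A^*w$. By Thm. 3.1 and (5), this takes at most $(1+o(1))d\log(1/\alpha)$ directions with probability tending to one. ∎

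## 4 Conclusions

We determined, including the leading constant, how many independent random directions a limited-memory method needs to reach a prescribed Rayleigh quotient. The answer depends on the whole spectrum through one log-determinant, and $o(d)$ vectors do no better than one. The Rayleigh–Ritz rule is optimal for two singular values. For limiting spectra with three or more points, no one-vector ascent rule is.

The lower bound answers the dimension question of [3] in the negative for limited-memory methods that build their iterates from independent Gaussian directions. It does not cover methods that choose their own directions. We have shown that $K$ is attainable without the adjoint only in the settings of Thm. 3.1 and Prop. 3.3. The adjoint-free optimum for a general spectrum remains open, as does the exact tradeoff when $b$ is proportional to $d$.
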